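# A Maximum Principle and a Sharp Finite Range for Monotone Drift Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Leakages in a water network of unknown topology can be localized by training a classifier to separate the measurements before and after the event and inspecting its feature importances. The existing justification of this scheme is that the *effect* of a leakage decays with distance. We ask whether the *explanation* decays as well.

In general it does not: however fast the effect decays, the Bayes classifier can rank the sensors in exactly the wrong order. Requiring the classifier to be monotone removes the problem and needs no knowledge of the network. For nonlinear order-preserving dynamics, regularized monotone explanations inherit the decay of the effect, and they never attribute a sensor offset to a healthy sensor. For linearized hydraulics they satisfy a maximum principle, even if the effect does not decay at all. They also have finite range. A sensor receives positive weight only if some path from it to a leakage contains fewer than $\pi/(2\theta)$ sensors, where $\tan\theta$ is a local ratio of demand fluctuation to measurement noise. This bound holds on every graph and is optimal for every $\theta$. For Gaussian demands it extends to the best of all monotone classifiers.

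**Keywords:** Water Distribution Networks, Leakage Localization, Drift Explanations, Monotone Classifiers, Maximum Principle.

## 1 Introduction

Water utilities often have to find leakages with a few pressure sensors and no reliable model of their pipes. Methods built on hydraulic sensitivities [4] are then unavailable. Vaquet et al. [1, 3] instead treat a leakage as concept drift. In [1] they localize it by a model-based drift explanation [2]: a classifier predicts whether a measurement was taken before or after the drift, and its most important feature is reported.

They prove that the effect of an anomaly decays exponentially in a strongly contractive network, and argue from this that nearby sensors will be the most important ones. This last step is not proved. Their experiments also leave two observations open. The three top-ranked sensors are often not the three closest, and linear models fail to localize sensor faults.

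We therefore ask: **how far from an anomaly can its drift explanation reach?**

It is known that a classifier may use a feature only to cancel noise. Such suppressor variables distort weights and permutation importances [5, 6]. The usual remedy converts weights into activation patterns [5, 7]. For a linear discriminant this returns the mean effect, which in a pipe network is nonzero everywhere and can be constant along an entire branch.

Sign constraints are known to regularize least squares [8, 9], and [8] applies them to losses in a network of known topology. These works assume that the population coefficients are sparse. In kriging, the screening effect [10] makes distant observations negligible, but only asymptotically as observations become dense. Exactly local solutions are known for $\ell_1$-regularized PageRank [11], where the graph is an input and the penalty causes the locality.

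We show that in a flow network the sign constraint alone makes the population explanation exactly local, and we determine its worst-case range. To our knowledge, neither a maximum principle nor a finite range has been established for such explanations before.

Sections 2 and 3 describe the networks and the explanations. Section 4 states the results, Section 5 works through examples, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Modeling Networks and Sensors

Let $G$ be a finite connected graph with node set $V$ and sensor set $S\neq\emptyset$. We record pressure *drops*, so that more demand gives larger values. The steady state for a demand vector $d$ is $\Phi(d)\in\mathbb R^V$. Inequalities between vectors are coordinatewise. We consider two kinds of networks.

**Contractive networks.** As in [1], $\Phi(d)$ is the fixed point of a transition function $\Psi(\cdot,d)$. The coordinate $\Psi_u(o,d)$ depends only on $d_u$ and on the values of $o$ at $u$ and its neighbors, and

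$$\|\Psi(o,d)-\Psi(o',d')\|_1\le\rho\|o-o'\|_1+C_d\|d-d'\|_1^\alpha,\qquad \rho<1. \tag{1}$$

We also assume that $\Psi$ is nondecreasing. Then $\Phi$ is nondecreasing, being a limit of iterates of $\Psi$.

**Linear flow networks.** Here $\Phi(d)=L^{-1}d$, where

$$(Lg)(u)=c_u^0\,g(u)+\sum_{x\sim u}c_{ux}\,(g(u)-g(x)).$$

The pipe conductances $c_{ux}=c_{xu}>0$ are arbitrary. The conductances $c^0_u\ge0$ to reservoirs are not all zero. This is the linearization of the hydraulic equations at an operating point with no stagnant pipe. No contraction is assumed.

For flow networks, the relevant notion of distance counts sensors.

**Definition 1.** Let $V_A\ne\emptyset$ be the set of leaking nodes. The *depth* of a sensor $s$ is the least number of sensors on a path from $s$ to $V_A$, endpoints included. The sensors of depth one form the *border* $B$. Two sensors are adjacent in the *sensor graph* $\Gamma$ if some path joins them without passing through a third.

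Thus $\operatorname{depth}(s)=1+d_\Gamma(s,B)$. Let $h_s\in\mathbb R^V$ equal $1$ at $s$, equal $0$ at the other sensors, and satisfy $Lh_s=0$ outside $S$. The matrix $\Lambda_{st}=h_s^\top Lh_t$ is the Kron reduction of $L$ [13]. Put

$$\gamma_s=\Lambda_{ss},\qquad \gamma_{st}=-\Lambda_{st}\ \ (t\ne s),\qquad n=\min_{s\in S}\|h_s\|_2^2\ge1 .$$

Then $\gamma_{st}\ge0$ and $\sum_{t\neq s}\gamma_{st}\le\gamma_s$ (Lemma 2). The number $\gamma_s$ is the effective conductance from $s$ to the other sensors and the reservoirs, and $n$ is an effective number of consumers per sensor. These quantities appear only in the analysis. The classifier is given none of them.

## 3 A Model for Anomalies and Their Explanations

Let $T\in\{0,1\}$ indicate that a sample was taken after the drift, with $p=\mathbb P(T=1)\in(0,1)$. The observables and measurements are

$$O=\Phi(D+TA),\qquad M=O_S+TF+\sigma N .$$

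Here $T$, the demand $D$ and the standard Gaussian vector $N$ are independent. The fixed vector $A\ge0$, with support $V_A$, describes leakages (type I in [1]). The fixed vector $F$ describes sensor offsets (type II). We write $M^0$ and $M^1$ for the measurements obtained from the same $(D,N)$ with $T=0$ and $T=1$.

A random vector is *associated* if any two square-integrable nondecreasing functions of it have nonnegative covariance. Independent variables are associated. Association is preserved by nondecreasing maps and by joining independent associated vectors [12].

In [1], the demands are independent given a hidden cause such as the weather. If this cause is scalar and each demand is stochastically increasing in it, the quantile transform writes $D$ as a nondecreasing function of independent variables. Such demands are therefore associated.

Let $\ell_0,\ell_1$ be convex, nonnegative, nonconstant and $1$-Lipschitz, such as the logistic or hinge losses. Let $\varphi_j:\mathbb R^S\to\mathbb R$ be finitely many nondecreasing features with $\mathbb E\varphi_j(M)^2<\infty$.

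**Definition 2.** A *monotone explanation* is the vector $w$ in any minimizer of

$$\mathbb E\,\ell_T(Y)+\lambda_1\|w\|_1+\tfrac{\lambda_2}2\|w\|_2^2,\qquad Y=b+\sum_jw_j\varphi_j(M), \tag{2}$$

over $w\ge0$ and $b\in\mathbb R$, where $\lambda_1,\lambda_2\ge0$. It is *linear* if the features are the coordinates $M_s$.

Without the constraint $w\ge0$, the linear case is the logistic regression or SVM explanation of [1]. If the losses are not differentiable, we assume that $Y$ has no atoms when $w\neq0$. This is automatic for linear features with $\sigma>0$, and also throughout Section 4.3.

## 4 Methodology

### 4.1 Unconstrained Explanations

We first show that decay of the effect does not imply decay of the explanation. The *standardized weight* of $s$ is $|w_s|\operatorname{sd}(M_s)$. Its *permutation feature importance* (PFI) is the increase in expected logistic loss when $M_s$ is replaced by an independent copy.

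**Theorem 1.** *For every $\rho\in(0,1)$ and $k\ge3$ there is a linear flow network on a path that satisfies (1), has independent Gaussian demands and one leakage, and has the following properties. Number its sensors $s_1,\dots,s_k$ by increasing distance from the leakage.*

1. *Unconstrained logistic regression is the Bayes classifier, and $|w_{s_{i+1}}|>2|w_{s_i}|$ for all $i<k$.*
2. *Standardized weights and PFI increase strictly along $s_1,\dots,s_{k-1}$.*

*These inequalities persist under sufficiently small sensor noise, additional demand noise and ridge penalty.*

Each of the three scores therefore selects one of the two farthest sensors. In the example, each sensor is subtracted to cancel a demand seen by its predecessor, and in doing so it introduces a new demand to be cancelled. This requires alternating signs, which motivates the constraint.

### 4.2 Monotone Explanations in Nonlinear Networks

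Let $e_j=\mathbb E|\varphi_j(M^1)-\varphi_j(M^0)|$ be the effect of the anomaly on feature $j$.

**Theorem 2.** *Let $\Phi$ be nondecreasing and $D$ associated. Every monotone explanation satisfies*

$$w_j>0\quad\Longrightarrow\quad\lambda_1+\lambda_2w_j\le p\,e_j .$$

#### 4.2.1 Type II

Suppose that $A=0$ and $\lambda_1+\lambda_2>0$. A feature that reads only healthy sensors has $e_j=0$, so its weight is exactly zero.

For linear logistic regression, the derivative of the expected loss in $w_s$, at $w=0$ and the optimal intercept, is $-p(1-p)F_s$. Hence, if $s$ is the only faulty sensor and $p(1-p)F_s>\lambda_1$, the support of the explanation is exactly $\{s\}$. Negative offsets are handled by a second fit on $-M$, which is nondecreasing in the associated vector $(-D,-N)$.

#### 4.2.2 Type I

For leakages, Theorem 2 supplies the step from effects to importances. The condition $\rho<1/(\deg G+1)$ of [1] is not needed.

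**Corollary 1.** *Consider a contractive network with associated demands, $F=0$, and one leakage of size $a$ at $v$. Put $E(m)=C_da^\alpha\rho^m/(1-\rho)$. Every linear monotone explanation satisfies*

$$\lambda_2w_s\le\big(p\,E(d_G(s,v))-\lambda_1\big)^+ .$$

*If $\sigma>0$ and a feature $\varphi_j$ with values in $[0,1]$ reads only sensors at distance at least $m$ from $v$, then*

$$\lambda_2w_j\le\big(p\,E(m)/(\sigma\sqrt{2\pi})-\lambda_1\big)^+.$$

The second bound applies to ensembles of monotone decision trees whose weights are fitted by (2).

### 4.3 A Maximum Principle and a Finite Range

Corollary 1 relies on decay of the effect, which can fail when water is conserved. In flow networks we can do without it.

Throughout this subsection the network is a linear flow network, $A\neq0$ and $F=0$. The demands are $D=D'+\tau\xi$, where $D'$ is associated and square-integrable and $\xi$ is an independent standard Gaussian vector. We assume $\sigma,\tau\ge0$ and $\sigma+\tau>0$.

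Let $w\ne0$ be a linear monotone explanation. Its *effective noise level* is

$$\eta=\sigma^2+\lambda_2/\kappa .$$

Here $\kappa>0$ is the mean curvature of the loss at the fitted model. It is defined in the proof of Lemma 3, and equals $\mathbb E\,\ell_T''(Y)$ for the logistic loss. Without a ridge penalty, $\eta=\sigma^2$.

With $\bar\tau=\tau\sqrt n$, assign to each sensor the angle

$$\theta_s=\arctan\frac{\bar\tau}{\gamma_s\sqrt\eta},\qquad\theta=\min_{s\in S}\theta_s ,$$

where $\theta_s=\pi/2$ if $\eta=0$. The quantity $\bar\tau/\gamma_s$ is a lower bound on the standard deviation of the pressure at $s$ when the pressures at all other sensors are held fixed.

**Theorem 3 (maximum principle).** *Every sensor $s\notin B$ satisfies*

$$w_s\le\cos^2\theta_s\sum_{t\ne s}\frac{\gamma_{st}}{\gamma_s}\,w_t . \tag{3}$$

*This has the following consequences.*

1. *The largest weight is attained on the border.*
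2. *With $\mu=(L^{-1}A)_S$ denoting the effect, $w_s\le\mu_s\max_{t\in B}w_t/\mu_t$ for all $s$.*
3. *If $\tau>0$, every sensor of positive weight starts a path in $\Gamma$ to $B$ along which the weights strictly increase. In particular, if the $j$-th ranked sensor has positive weight, its depth is at most $j$.*
4. *If $\eta=0$, all weights outside $B$ are zero.*

With noisy sensors, one might expect distant sensors to keep a small positive weight. Each of them sees the leakage and has its own independent measurement error. Our main result shows that the weights reach zero after boundedly many steps.

**Theorem 4 (finite range).** *Let $\tau,\eta>0$. If $w_s>0$, there is a path $s=s_1,\dots,s_j\in B$ in $\Gamma$ with $\theta_{s_1}+\dots+\theta_{s_j}<\pi/2$. In particular,*

$$w_s>0\quad\Longrightarrow\quad\operatorname{depth}(s)<\frac{\pi}{2\theta}. \tag{4}$$

*This is optimal. For every $\theta\in(0,\pi/2)$ and every positive integer $j<\pi/(2\theta)$, there is a network with all angles equal to $\theta$ in which unpenalized monotone logistic regression gives positive weight to a sensor of depth $j$.*

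For $\lambda_2=0$, the bound does not involve the loss, the size of the network or the size of the leakage, and it requires no $\ell_1$ penalty. If $\gamma_s\sqrt\eta\le\bar\tau$ for all $s$, then $\theta\ge\pi/4$ and the whole explanation lies on the border. For large noise, the worst-case range grows linearly in $\sqrt\eta$.

### 4.4 Arbitrary Monotone Classifiers

From now on, consider a linear flow network with $A\ne0$, $F=0$ and $\sigma>0$. Of the demands we require only nonnegative covariances and variances at least $\tau^2>0$. Let $\Sigma$ be the within-class covariance of $M$. The *monotone discriminant* is

$$w^*=\arg\min_{w\ge0}\ \tfrac12w^\top\Sigma w-\mu^\top w. \tag{5}$$

**Theorem 5.** *The conclusions of Theorem 3 and the upper bounds of Theorem 4 hold for $w^*$, with $\eta=\sigma^2$.*

*If $D$ is Gaussian, then among all nondecreasing $q:\mathbb R^S\to[0,1]$ the expected log loss and the Brier score for predicting $T$ are minimized, uniquely up to null sets, by*

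$$q^*(x)=\big(1+e^{-w^*\cdot x-b^*}\big)^{-1}$$

*for a suitable $b^*$. The optimal monotone classifier therefore does not depend on sensors of depth at least $\pi/(2\theta)$, and their PFI is zero.*

Suppose the hidden cause is observed and supplied as an unconstrained feature. If the assumptions hold conditionally on it, the theorem applies to each of its values. This allows the mean demands and the conductances to vary over the day.

### 4.5 Finite Samples and Nonlinear Hydraulics

Theorem 4 proves the sparsity that analyses such as [8, 9] assume. The support size $k$ of $w^*$ is at most the number of sensors of depth below $\pi/(2\theta)$. The standard lasso argument [16] then gives the following.

**Proposition 1.** *Let $\hat\Sigma\succeq0$ and $\hat\mu$ differ from $\Sigma$ and $\mu$ by at most $\delta>0$ in every entry. Assume $32k\delta\le\sigma^2$ and*

$$2\delta(1+\|w^*\|_1)\le\lambda<\frac{\sigma^2\sin^2\theta\,\|w^*\|_\infty}{6\sqrt k}.$$

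*If $\hat w$ minimizes $\frac12w^\top\hat\Sigma w-\hat\mu^\top w+\lambda\|w\|_1$ over $w\ge0$, then every largest entry of $\hat w$ lies in $B$.*

Given $m$ independent sub-Gaussian samples per class, empirical moments achieve $\delta=O(\sqrt{\log|S|/m})$ with high probability once $m\ge\log|S|$. Thus $O(\log|S|)$ samples suffice. The constant depends on $k$, $\theta$, $\sigma$, $\|w^*\|_\infty$ and the sub-Gaussian norms of single measurements.

The exact zeros also survive nonlinearity when the fluctuations are small.

**Proposition 2.** *Let $\Phi$ grow at most polynomially and have derivative $L^{-1}$ at $d_0$, and let $D$ have all moments. For all sufficiently small $\varepsilon>0$, consider the measurements*

$$\Phi(d_0+\varepsilon(D+TA))_S+\varepsilon\sigma N.$$

*Their monotone discriminant, formed with the pooled within-class covariance, attains its maximum only in $B$. It is exactly zero at all sensors of depth greater than $\pi/(2\theta)$.*

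## 5 Case Studies

**The path of Theorem 1.** Take $\sigma=\lambda_1=\lambda_2=0$ and a small $\tau>0$. Unconstrained logistic regression ranks the sensors in reverse order. On the same data, the monotone fit puts all its weight on the closest sensor, by Theorem 3.

**A long main.** Let a path with unit conductances join two reservoirs, with sensors dividing it into sections of $m$ pipes. The effect of a leakage falls only linearly toward the two ends. Here $\gamma_s=2/m$ and $n=(2m^2+1)/(3m)$. For $m=10$ and $\lambda_2=0$, only the sensors bordering the leakage can receive weight whenever $\sigma\le12.9\,\tau$, however long the main is.

**A dead-end branch.** Suppose that a border sensor $s$ separates a branch from all leakages and reservoirs. Every sensor in the branch has the same effect as $s$, so the mean baseline of [1] cannot distinguish them. For $\tau>0$, Theorem 3 places every positive weight in the branch strictly below $w_s$.

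**Negatively correlated demands.** Positive dependence cannot simply be dropped. Let $\operatorname{Cov}(D_u,D_v)<0$, let the leakage be at $v$, and put a sensor at every node. Take $L=I-\beta\,\mathrm{Adj}(G)$ with $\beta$ small. Then $\Sigma_{uv}<0<\mu_u$. A vector supported on $B=\{v\}$ violates the optimality condition $(\Sigma w)_u\ge\mu_u$, however small $\sigma$ is.

## 6 Discussion

The reach of a drift explanation depends on the model class. An unconstrained classifier can place its explanation arbitrarily far from the anomaly. In a linear flow network, a monotone linear classifier peaks on the border of the leakage and vanishes beyond a sharp range.

The results bear on both observations left open in [1]. Monotone linear models localize sensor offsets exactly. For leakages, the top-ranked sensors form a set connected to the border in $\Gamma$, which need not consist of the closest sensors.

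Several limits remain. We have not run benchmark experiments. Theorems 3–5 concern linearized hydraulics, and for large nonlinear fluctuations we prove only Theorem 2 and Corollary 1. We do not determine which border sensor ranks first, nor do we analyze the impurity importance of unconstrained forests. Finally, the constraint can reduce classification accuracy, so an unconstrained model may still be preferable for detection.

## Appendix

### A.1 Proof of Theorem 1

Take the path $u_0,s_1,u_1,s_2,\dots,u_{k-1},s_k$. Let $W$ be its symmetric weight matrix, with weight $\beta$ on each edge $u_{i-1}s_i$ and weight $K\beta$ on each edge $s_iu_i$, where $K>2$. For $(1+K)\beta\le\rho$, the map $\Psi(o,d)=Wo+d$ satisfies (1), and $L=I-W$ defines a linear flow network.

Let the demands be independent standard Gaussians at the $u_i$ and zero at the sensors. Place a unit leakage at $u_0$, and set $p=1/2$ and $\sigma=\lambda_1=\lambda_2=0$. Write $X_i=(D+TA)_{u_i}$, with the conventions $X_k=0$ and $O_{u_k}=0$. The steady-state equations at the sensors are

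$$M_{s_i}=\beta\,(O_{u_{i-1}}+KO_{u_i}).$$

Solving them from $i=k$ downward recovers $O$. Hence $M$ is an invertible linear function of $(X_0,\dots,X_{k-1})$, and the Bayes log-odds are $X_0-\frac12$.

Telescoping gives $O_{u_0}=\beta^{-1}\sum_i(-K)^{i-1}M_{s_i}$. Since $X_0=O_{u_0}-\beta M_{s_1}$, we obtain $X_0=w\cdot M$ with

$$w_{s_1}=\beta^{-1}-\beta,\qquad w_{s_i}=\beta^{-1}(-K)^{i-1}\quad(i\ge2).$$

The log-odds are affine and $M$ has a density, so this is the unique logistic fit. This proves the first claim.

As $\beta\to0$,

$$w_{s_i}M_{s_i}\to(-K)^{i-1}(X_{i-1}+KX_i)\quad\text{in }L^2 .$$

For $1\le i<k$, the limiting standardized weight is therefore $K^i+O(K^{i-1})$ as $K\to\infty$.

After permuting $M_{s_i}$, the limiting score is $\pm K^i(X_i'-X_i)$ up to an $L^1$ error $O(K^{i-1})$. Here $X_i'-X_i\sim\mathcal N(0,2)$ is independent of $T$. The logistic loss is within $\log2$ of $((1-2T)Y)^+$, so the limiting PFI is $K^i/\sqrt\pi+O(K^{i-1})$. Choosing first $K$ large and then $\beta$ small proves the second claim.

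Finally, the convex risk depends continuously on the noise levels and on $\lambda_2$, and its unperturbed minimizer is unique. The perturbed minimizers thus converge to it, and all strict inequalities persist. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Suppose $w_j>0$, and let $r=\ell_T'(Y)$, using right derivatives. Then $|r|\le1$. By dominated convergence, the optimality conditions for $b$ and $w_j$ are

$$\mathbb Er=0,\qquad\lambda_1+\lambda_2w_j=-\mathbb E[r\,\varphi_j(M)].$$

Because $w\ge0$ and the losses are convex, $r$ is nondecreasing in $(D,N)$ for each value of $T$. So $\bar r=\mathbb E[r\mid D,N]$ is a centered nondecreasing function of the associated vector $(D,N)$. The variable $\varphi_j(M^0)$ is also nondecreasing in this vector. Therefore

$$\mathbb E[r\,\varphi_j(M^0)]=\operatorname{Cov}(\bar r,\varphi_j(M^0))\ge0.$$

It follows that

$$\lambda_1+\lambda_2w_j\le-\mathbb E\big[rT(\varphi_j(M^1)-\varphi_j(M^0))\big]\le p\,e_j. \qquad ∎$$

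**Lemma 1.** *In the setting of Corollary 1, every demand vector $d$ satisfies*

$$\sum_{u:\,d_G(u,v)\ge m}|\Phi(d+A)_u-\Phi(d)_u|\le E(m).$$

*Proof.* Let $o_0=\Phi(d)$ and $o_{i+1}=\Psi(o_i,d+A)$, so that $o_i\to\Phi(d+A)$. By induction, $o_{i+1}-o_i$ is supported within distance $i$ of $v$ and has $\ell_1$ norm at most $C_da^\alpha\rho^i$. Sum over $i\ge m$. ∎

*Proof of Corollary 1.* For linear features, Lemma 1 gives $e_s\le E(d_G(s,v))$.

For a feature with values in $[0,1]$, the absolute value in $e_j$ can be dropped, since $M^1\ge M^0$. Given $D$, the difference of expectations is at most the total variation distance between two Gaussians with covariance $\sigma^2I$ whose means are at distance at most $E(m)$. Hence $e_j\le E(m)/(\sigma\sqrt{2\pi})$. Apply Theorem 2 in both cases. ∎

### A.3 The Optimality Conditions on the Sensor Graph

We use a standard fact [17]: a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, and the inverse is strictly positive if the matrix is irreducible. In particular, $L^{-1}$ has positive entries. The next lemma collects basic properties of Kron reduction.

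**Lemma 2.** *The functions $h_s$ are nonnegative, and $h_s$ vanishes on $V_A$ if $s\notin B$. For all $g\in\mathbb R^V$,*

$$(\Lambda g_S)_s=h_s^\top Lg. \tag{6}$$

*The matrix $\Lambda$ is positive definite and satisfies $\Lambda\mathbf 1\ge0$. Moreover $\gamma_{st}\ge0$, with equality unless $s$ and $t$ are adjacent in $\Gamma$.*

*Proof.* The restriction of $L$ to $V\setminus S$ has a nonnegative inverse, which is block diagonal over the components of $G-S$. So $h_s\ge0$, and $h_s$ is supported on $s$ and the components adjacent to $s$. If $s\notin B$, this support misses $V_A$.

The vector $Lh_s$ vanishes outside $S$ and equals $\Lambda_{st}$ at $t\in S$. By symmetry of $L$, this gives (6). For $t\ne s$ it also gives $\gamma_{st}=\sum_{x\sim t}c_{tx}h_s(x)$, which proves the claims about $\gamma_{st}$.

Taking $g=\mathbf 1$ in (6) yields $\Lambda\mathbf 1\ge0$. Finally, $\Lambda$ is the Gram matrix of the linearly independent vectors $h_s$ in the inner product defined by $L$. ∎

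The key step is that the optimality conditions of the classifier form an obstacle problem on $\Gamma$.

**Lemma 3.** *Let $w$ be as in Section 4.3, or let $w=w^*$ and $\eta=\sigma^2$ as in Section 4.4. Extend $w$ by zero to $V$ and put $f=L^{-1}w>0$. There is $z\in\mathbb R^S$ such that*

$$\Lambda f_S=w,\qquad\eta w=z^+,\qquad(\Lambda z)_s\le-\bar\tau^2f_s\quad\text{for }s\notin B. \tag{7}$$

*Proof.* The first identity is (6) applied to $f$. In each of the two cases we construct $g\in\mathbb R^V$ and $c\ge0$ with

$$\eta w=(g_S-c\mathbf 1)^+,\qquad(Lg)(u)\le-\tau^2f_u\quad\text{for }u\notin V_A. \tag{8}$$

*Convex losses.* By symmetry of $L$, the score is

$$Y=b+f\cdot(D'+TA)+Z,\qquad Z=\tau f\cdot\xi+\sigma w\cdot N .$$

The Gaussian variable $Z$ is nondegenerate and independent of $(D',T)$, so $Y$ has no atoms. Put $r=\ell_T'(Y)$ and define

$$\kappa=\mathbb E[rZ]/\operatorname{Var}Z .$$

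Each $\ell_y'$ is nondecreasing and nonconstant, because a nonnegative nonconstant function is not affine. Hence $\kappa>0$. For the logistic loss, Gaussian integration by parts gives $\kappa=\mathbb E\ell_T''(Y)$.

The variable $\xi_u-\tau f_uZ/\operatorname{Var}Z$ is centered and independent of $(Z,D',T)$. The same holds for $N_s-\sigma w_sZ/\operatorname{Var}Z$. Thus

$$\mathbb E[r\xi_u]=\kappa\tau f_u,\qquad\mathbb E[rN_s]=\kappa\sigma w_s .$$

Optimality in $b$ gives $\mathbb Er=0$. Given $(T,\xi,N)$, the variable $r$ is nondecreasing in $D'$, since $f\ge0$. Association therefore gives

$$\mathbb E[rD_u']=\mathbb E[r(D'_u-\mathbb ED'_u)]\ge0.$$

Set $g=-\mathbb E[rO]/\kappa$. For $u\notin V_A$,

$$(Lg)(u)=-\mathbb E[rD_u]/\kappa\le-\tau^2f_u .$$

The right derivative of (2) in $w_s$ is

$$\mathbb E[rM_s]+\lambda_1+\lambda_2w_s=\kappa\,(\eta w_s-g_s+\lambda_1/\kappa).$$

It is nonnegative, and it is zero if $w_s>0$. This proves (8) with $c=\lambda_1/\kappa$.

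*The discriminant.* Here $w^*\ne0$ because $\mu>0$. Set $g=L^{-1}(A-\operatorname{Cov}(D)f)$. For $u\notin V_A$,

$$(Lg)(u)=-\sum_x\operatorname{Cov}(D_u,D_x)f_x\le-\tau^2f_u .$$

The gradient of (5) is $\Sigma w-\mu=\sigma^2w-g_S$. So (8) holds with $c=0$.

*Conclusion.* Put $z=g_S-c\mathbf 1$. Since $Lf=0$ outside $S$, we have $f=\sum_tf_th_t\ge f_sh_s$. For $s\notin B$, Lemma 2 and (8) give

$$(\Lambda z)_s\le h_s^\top Lg\le-\tau^2h_s^\top f\le-\tau^2\|h_s\|_2^2f_s\le-\bar\tau^2f_s. \qquad ∎$$

### A.4 Proof of Theorem 3

Let $s\notin B$ and $w_s>0$, since otherwise there is nothing to prove in (3). The optimality condition in Lemma 3 gives $z_s=\eta w_s$. Also $z_t\le\eta w_t$ for all $t$, and $\Lambda f_S=w$ implies $f_s\ge w_s/\gamma_s$. Thus (7) yields

$$\Big(\eta\gamma_s+\frac{\bar\tau^2}{\gamma_s}\Big)w_s\le\eta\sum_{t\ne s}\gamma_{st}w_t .$$

If $\eta=0$, then $\tau>0$ and this is impossible, which proves claim 4 and (3) in this case. If $\eta>0$, it rearranges to (3).

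In particular, $\Lambda w\le0$ on $U=S\setminus B$. Let $\psi>0$ satisfy $\Lambda\psi\ge0$ on $U$, and put $y=(\max_{t\in B}w_t/\psi_t)\,\psi-w$. Then $y_B\ge0$ and

$$\Lambda_{UU}y_U\ge-\Lambda_{UB}y_B\ge0,$$

so $y\ge0$. Taking $\psi=\mathbf 1$ proves claim 1. By (6), $(\Lambda\mu)_s=h_s^\top A=0$ on $U$, so taking $\psi=\mu$ proves claim 2.

If $\tau>0$, then $\cos^2\theta_s<1$. By (3), every sensor of positive weight outside $B$ has a neighbor of strictly larger weight. Following such neighbors must end in $B$. A path that starts at the $j$-th ranked sensor contains at most $j$ sensors, which proves claim 3. ∎

### A.5 Proof of Theorem 4

*Upper bound.* We follow a phase angle of the pair $(f,z)$, in the spirit of Prüfer's angle in Sturm–Liouville theory [14]. Put

$$x_s=\tan\theta_s,\qquad y_s=\frac{z_s}{\bar\tau\sqrt\eta\,f_s},\qquad\omega_s=\arctan y_s .$$

Call $s$ *tight* if $z_s\ge0$. For tight $s$ we have $w_s=z_s/\eta=\gamma_sf_sx_sy_s$. The identity $\Lambda f_S=w$ then reads

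$$\sum_{t\ne s}\gamma_{st}f_t=\gamma_sf_s(1-x_sy_s). \tag{9}$$

The left side is nonnegative, so $x_sy_s\le1$. Equivalently,

$$\omega_s+\theta_s\le\pi/2\qquad\text{for every tight }s. \tag{10}$$

If in addition $s\notin B$, dividing the inequality in (7) by $\bar\tau\sqrt\eta$ gives

$$\sum_{t\ne s}\gamma_{st}f_t\,y_t\ge\gamma_sf_s(y_s+x_s)>0. \tag{11}$$

So the coefficients $\gamma_{st}f_t$ are not all zero, and (9) is positive. Dividing (11) by (9), a weighted average of $y_t$ over the neighbors of $s$ is at least

$$\frac{y_s+x_s}{1-x_sy_s}=\tan(\omega_s+\theta_s).$$

Hence some neighbor $t$ is tight and satisfies $\omega_t\ge\omega_s+\theta_s$.

Repeat this step. The phase strictly increases, so we obtain a path $s=s_1,\dots,s_j$ that ends in $B$. Applying (10) at $s_j$ gives

$$\omega_s+\theta_{s_1}+\dots+\theta_{s_j}\le\pi/2. \tag{12}$$

If $w_s>0$, then $\omega_s>0$, so the angles sum to less than $\pi/2$. Since $j\ge\operatorname{depth}(s)$, this proves (4).

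Inequality (12) holds for every tight sensor, so we also obtain

$$\operatorname{depth}(s)>\pi/(2\theta)\quad\Longrightarrow\quad z_s<0. \tag{13}$$

*Optimality.* Take the path $1,\dots,j$ with a sensor at every node, a unit leakage at node $1$, and $L=I-\beta\,\mathrm{Adj}$ with $0<\beta<1/2$. Let $D=\tau\xi$ and $x=\tau/\sigma=\tan\theta$. Then $\gamma_s=n=1$, so every angle equals $\theta$.

The Bayes log-odds are affine, with coefficient vector

$$w=(\tau^2L^{-2}+\sigma^2I)^{-1}L^{-1}A=\sigma^{-2}\operatorname{Re}\,(L-\mathrm ixI)^{-1}A .$$

Expand

$$(L-\mathrm ixI)^{-1}=\sum_{l\ge0}\beta^l\mathrm{Adj}^l(1-\mathrm ix)^{-l-1},$$

and use $(1-\mathrm ix)^{-1}=e^{\mathrm i\theta}\cos\theta$. This gives

$$w_m=\sigma^{-2}\beta^{m-1}\big(\cos^m\theta\,\cos(m\theta)+O(\beta)\big),\qquad m=1,\dots,j.$$

If $j\theta<\pi/2$, all these coefficients are positive for small $\beta$. The Bayes classifier then satisfies the constraint and is the unique monotone logistic fit. Node $j$ has depth $j$. ∎

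### A.6 Proof of Theorem 5

The proof of Theorem 3 and the upper bound of Theorem 4 use only Lemmas 2 and 3, so they apply to $w^*$.

For the second statement we use a least favorable distribution, a classical device in testing [15]. The class distributions are $P_0=\mathcal N(m_0,\Sigma)$ and $P_1=\mathcal N(m_0+\mu,\Sigma)$, where $m_0=\mathbb EM^0$. The optimality conditions of (5) are

$$\Sigma w^*\ge\mu,\qquad w^*\cdot(\Sigma w^*-\mu)=0.$$

Let $Q=\mathcal N(m_0+\Sigma w^*,\Sigma)$. Write $R(q)$ for the risk under the pair $(P_0,P_1)$ and $R'(q)$ for the risk under $(P_0,Q)$, with the same prior.

The distribution $Q$ is an upward translate of $P_1$, and the loss on class $1$ decreases in $q$. Hence $R(q)\ge R'(q)$ for every nondecreasing $q$.

Both losses are strictly proper. So $R'$ is minimized, uniquely up to null sets, by the posterior $q^*$ for the pair $(P_0,Q)$. Its log-odds have the form $w^*\cdot x+b^*$, so $q^*$ is nondecreasing.

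Finally, $w^*\cdot M$ has the same law under $P_1$ and $Q$, so $R(q^*)=R'(q^*)$. Therefore

$$R(q)\ge R'(q)\ge R'(q^*)=R(q^*),$$

with equality only if $q=q^*$ almost everywhere. ∎

### A.7 Proofs of Propositions 1 and 2

By Theorem 3, $w^*$ attains its maximum in $B$, and

$$w^*_s\le\cos^2\theta\,\|w^*\|_\infty\qquad\text{for }s\notin B. \tag{14}$$

*Proof of Proposition 1.* Let $\Delta=\hat w-w^*$ and $J=\operatorname{supp}w^*$. Put $e=\hat\mu-\mu-(\hat\Sigma-\Sigma)w^*$, so that $\|e\|_\infty\le\lambda/2$. Optimality of $\hat w$ and of $w^*$ gives

$$\Delta^\top(\hat\Sigma\hat w-\hat\mu+\lambda\mathbf 1)\le0\le\Delta^\top(\Sigma w^*-\mu).$$

Subtract these inequalities and use $\Delta\ge0$ outside $J$:

$$0\le\Delta^\top\hat\Sigma\Delta\le\Delta^\top e-\lambda\mathbf 1^\top\Delta\le\tfrac{3\lambda}2\|\Delta_J\|_1-\tfrac\lambda2\|\Delta_{J^c}\|_1 .$$

Hence $\|\Delta\|_1\le4\sqrt k\|\Delta\|_2$. Since $\Sigma\succeq\sigma^2I$,

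$$\tfrac{\sigma^2}2\|\Delta\|_2^2\le(\sigma^2-16k\delta)\|\Delta\|_2^2\le\Delta^\top\hat\Sigma\Delta\le\tfrac{3\lambda}2\sqrt k\,\|\Delta\|_2 .$$

Thus $\|\Delta\|_\infty\le3\lambda\sqrt k/\sigma^2<\frac12\sin^2\theta\,\|w^*\|_\infty$. Together with (14), this proves the claim. ∎

*Proof of Proposition 2.* Subtracting $\Phi(d_0)_S$ from the measurements and dividing by $\varepsilon$ only rescales the discriminant. Differentiability and polynomial growth give constants $C$ and $l\geq1$ with

$$\|\Phi(d_0+\varepsilon x)-\Phi(d_0)\|/\varepsilon\le C(\|x\|+\|x\|^l)\qquad\text{for }0<\varepsilon\le1.$$

By dominated convergence, the rescaled measurements converge in $L^2$ to those of the linear network. So their pooled covariance $\Sigma_\varepsilon$ and mean difference $\mu_\varepsilon$ converge to $\Sigma\succ0$ and $\mu$. The minimizers $w_\varepsilon$ therefore converge to $w^*$. By (14), for small $\varepsilon$ their maxima are attained only in $B$.

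If $\operatorname{depth}(s)>\pi/(2\theta)$, then (13) gives $(\Sigma w^*-\mu)_s=-z_s>0$. Hence $(\Sigma_\varepsilon w_\varepsilon-\mu_\varepsilon)_s>0$ for small $\varepsilon$, and complementary slackness forces $(w_\varepsilon)_s=0$. ∎
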